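# The Exact Cost of Sequence Length in Randomized Learning of Binary Prediction Suffix Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The mistake bound of Winnow for prediction suffix trees (PSTs) contains the logarithm of the sequence length $T$. Standard lower bounds do not justify this term, because they let an adversary choose the features, while the features of a PST are produced by the sequence itself. We determine the term, including its constant, for randomized prediction of binary sequences. Suppose a learner must make at most $cm+A$ expected mistakes whenever some tree with $k$ suffix rules, of unrestricted lengths, makes $m$ errors. For fixed $k$ and $1<c<3/2$, the least possible $A$ is $(a+o(1))k\ln T$, where $a\ln\cosh\frac{c}{2a}=\frac32(c-1)$. For $c>3/2$ it is bounded independently of $T$. The same threshold governs hinge loss bounds that hold uniformly over the decay of the features. The learner that matches our lower bound is not computationally efficient.

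## 1. Introduction

A PST predicts the next symbol of a sequence from suffixes of the symbols seen so far. Karampatziakis and Kozen (2009) gave a version of Winnow for PSTs that makes at most $\max\{2L/\delta+8\ln T/\delta^2,\ 64/\delta^3\}$ mistakes, where $L$ is the hinge loss of a competing tree at margin $\delta$. They observed that this holds however slowly the features decay with depth. They also observed that the known lower bound behind the $\ln T$ term does not apply to their problem, since nobody is free to select the features. We ask whether the term is needed, and how large it must be.

The answer depends on the coefficient of the competitor's loss. An adversary can select a context by writing it into the sequence, but the competitor pays an error for each such choice. The learner also pays for that error, and then pays half a mistake on the symbol that follows. This suggests a critical ratio of $3/2$. For binary sequences, randomized learners and a fixed number of rules of unrestricted lengths, we prove that $3/2$ is the critical ratio, and we find the asymptotically optimal coefficient of $\ln T$ at every ratio between $1$ and $3/2$. The lower bound is a short construction. Most of the work lies in showing that no other construction does better.

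Section 2 sets up the problem. Section 3 proves the lower bound and gives an inefficient learner that matches it. Section 4 transfers both results to the hinge loss, where the lower bound requires slowly decaying features, and treats deterministic learners. Section 5 reviews related work and Section 6 concludes.

## 2. Background

The symbols $y_1,\dots,y_T\in\{0,1\}$ arrive one at a time, and $y_i^j$ denotes $y_i\cdots y_j$. At round $t$ a learner maps the *history* $y_1^{t-1}$ to the probability $\hat y_t$ with which it predicts 1. Its expected number of mistakes is $M=\sum_t|\hat y_t-y_t|$. It is deterministic if $\hat y_t\in\{0,1\}$ always. Our lower bounds allow the learner to know $T$ and all other parameters.

A *$k$-rule tree* $f$ consists of distinct strings $s_0,s_1,\dots,s_k$, called rules, each labeled 0 or 1. They are listed in order of length, and $s_0$ is the empty string $\lambda$. A rule *matches* if it is a suffix of the history, and $f$ predicts the label of the longest matching rule. We write $m$ for the number of errors of $f$ on $y$. The quantity we study is
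$$A_k(c,T)=\inf_{\text{learners}}\ \max_{y,f}\ (M-cm),$$
where $y$ has length $T$ and $f$ has at most $k$ nonempty rules.

For $1<c<3/2$, let $a(c)$ be the positive solution $a$ of
$$a\ln\cosh\frac{c}{2a}=\frac32(c-1),\tag{1}$$
and let $a(c)=0$ for $c\ge3/2$. With $z=c/(2a)$, equation (1) reads $z^{-1}\ln\cosh z=3(c-1)/c$. The left side increases continuously from 0 to 1, so $a(c)$ is well defined and continuous on $(1,\infty)$.

We will use the following standard bound for exponential weights (Littlestone & Warmuth, 1994; Freund & Schapire, 1997).

**Lemma 1.** *Take countably many learners with positive weights $w_i$ of sum at most 1, and let $\eta>0$. There is a learner such that, on every sequence and for every $i$,*
$$M\le\frac{\eta M_i+\ln(1/w_i)}{1-e^{-\eta}}\le(1+\eta)\Big(M_i+\frac{\ln(1/w_i)}{\eta}\Big).$$

### 2.1. Mistake Bound for Winnow

A *weighted tree* with decay $\epsilon\in[0,1)$ puts real weights $\beta_s$ on finitely many nonempty strings, with $\sum_s|\beta_s|\le1$. Its score on a history $h$ and its hinge loss are
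$$g(h)=\sum_{s\text{ suffix of }h}\beta_s(1-\epsilon)^{|s|},\qquad L=\sum_t\max\{0,\ \delta-(2y_t-1)g(y_1^{t-1})\}.$$
Here $\beta_s$ is the difference of the two weights that Balanced Winnow's representation gives to $s$.

**Theorem 1** (Karampatziakis & Kozen, 2009). *For every $\epsilon\in(0,1)$, Balanced Winnow for PSTs with learning rate $\delta/2$ satisfies, against every weighted tree,*
$$M\le\max\Big\{\frac{2L}{\delta}+\frac{8\ln T}{\delta^2},\ \frac{64}{\delta^3}\Big\}.$$

As Section 4 will show, $1/(2\delta)$ plays the role of $k$ and $L/(2\delta)$ plays the role of $m$.

## 3. The Cost of Sequence Length

### 3.1. Lower Bound

The adversary hides a threshold in the length of a rule $0^\theta1$ and searches for it with noisy comparisons. The search is the scheme of Horstein (1963), in the following form.

**Lemma 2.** *Fix $0<\nu<1/2$, put $\kappa=\ln2+\nu\ln\nu+(1-\nu)\ln(1-\nu)$, and fix $\kappa'>\kappa$. Let $N=\lceil e^{\kappa'n}\rceil$. There are a random $\theta\in\{1,\dots,N\}$, mutually independent fair bits $z_1,\dots,z_n$, and numbers $x_r\in\{0,\dots,N-1\}$ determined by $z_1,\dots,z_{r-1}$, such that the expected number of $r$ with $z_r\ne\mathbf 1[\theta\le x_r]$ is at most $(\nu+o(1))n$.*

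*Proof.* Let $\Theta$ be uniform on $(0,1)$. Let $\pi_r$ be its density given $z_1,\dots,z_{r-1}$, and let $\mu_r$ be the median of $\pi_r$. Obtain $z_r$ by flipping $\mathbf 1[\Theta\le\mu_r]$ independently with probability $\nu$. Given the earlier bits, $z_r$ is fair.

By Bayes' rule, $\pi_{r+1}(\Theta)/\pi_r(\Theta)$ is $2\nu$ after a flip and $2(1-\nu)$ otherwise. Thus $\ln\pi_r(\Theta)$ is a sum of $r-1$ independent bounded terms of mean $\kappa$. Fix $\kappa''\in(\kappa,\kappa')$. By Chebyshev's inequality, $\pi_r(\Theta)>e^{\kappa''n}$ has probability $O(1/n)$, uniformly in $r\le n$. Integrating $\pi_r$ over the points near $\mu_r$ at which it is at most $e^{\kappa''n}$ gives
$$\Pr[\,|\Theta-\mu_r|\le1/N\,]\le O(1/n)+2e^{\kappa''n}/N=o(1).$$
Set $\theta=\lceil N\Theta\rceil$ and $x_r=\lfloor N\mu_r\rfloor$. Outside the event above, $\theta\le x_r$ is equivalent to $\Theta\le\mu_r$. □

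**Theorem 2.** *Let $k\ge1$, $1<c<3/2$ and $0\le b<a(c)$. For all large $T$ and every learner, there are a sequence of length $T$ and a $k$-rule tree, with rules of length $O(T/\ln T)$, such that $M\ge cm+bk\ln T$.*

*Proof.* Let $a=a(c)$ and $\nu=1/(1+e^{c/a})$. Then $\kappa=\ln(2(1-\nu))-\nu c/a$ and $2(1-\nu)=e^{c/(2a)}/\cosh\frac c{2a}$. Hence (1) gives
$$a\kappa=\tfrac32-c(1+\nu).\tag{2}$$
Choose $\kappa'>\kappa$ with $a\kappa/\kappa'>b$. Let $n$ be the largest integer with $5k^2n^2N\le T$, so that $n\sim\ln T/\kappa'$.

Take $k$ independent copies of Lemma 2, with thresholds $\theta_1,\dots,\theta_k$. The tree labels $\lambda$ with 0, and its $i$th rule is $0^{n(2iN+\theta_i)}1$ with label $i\bmod2$. For $i=1,\dots,k$ and $r=1,\dots,n$, use $x_r$ and $z_r$ from copy $i$ to write a block:

1. Draw a fresh uniform $\xi\in\{0,\dots,n-1\}$. Write zeros until the current run of zeros has length $n(2iN+x_r)+\xi$, and then write 1.
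2. Write the bit $(i-1+z_r)\bmod2$.

The blocks have total length at most $T$, and each rule has length at most $T/n$. Pad the sequence with zeros.

In step 1 and in the padding only $\lambda$ matches, so the tree errs exactly once in each step 1. In step 2 the longest matching rule is rule $i$ if $\theta_i\le x_r$, and rule $i-1$ otherwise. Therefore $\mathbb Em\le kn(1+\nu+o(1))$.

Given the past and its own random choices, the learner completes step 1 without a mistake for at most one value of $\xi$. In step 2 it faces a fair bit. Therefore $\mathbb EM\ge kn(3/2-1/n)$. By (2), $\mathbb E[M-cm]\ge kn(a\kappa-o(1))$, which exceeds $bk\ln T$ for large $T$. □

### 3.2. Three Lemmas

One might hope to improve this construction by nesting repetitions, so that one error supplies fresh comparisons for several rules or at several scales. We rule this out by building a learner. Its analysis rests on three facts. The first says that a sequence with few errors consists of repetitions nested to a small depth.

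Let $B^\infty$ denote the left-infinite word $\cdots BBB$. Let $\mathcal C_0$ be the set of words of length at most 1. Let $\mathcal C_{r+1}$ consist of all concatenations of two words of $\mathcal C_r$, and all finite substrings of $B^\infty$ for nonempty $B\in\mathcal C_r$. These sets increase with $r$ and are closed under taking substrings. The *rank* of a word is the least $r$ for which it lies in $\mathcal C_r$.

**Lemma 3.** *If a $k$-rule tree makes $m$ errors on $y$, then $y$ has rank at most $d=3k+1+\lceil\log_2(2m+1)\rceil$.*

*Proof.* Say that a tree generates a word if, starting from some history, the word arises by repeatedly appending the tree's prediction. We claim that such words have rank at most $3k+1$. For $k=0$ they are constant, and the claim holds.

For $k\ge1$, let $f'$ be the tree without its longest rule $s_k$, and let $\sigma$ be the label of $s_k$. Once $s_k$ matches, all later predictions are independent of what preceded it. A second match therefore closes a cycle. So a generated word is a prefix of $Z_0\sigma Z_1\sigma Z_1\cdots$, where $Z_0$ and $Z_1$ are generated by $f'$. By induction they have rank at most $3k-2$. Forming $\sigma Z_1$, repeating it, and prepending $Z_0$ add at most 3.

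Finally, $y$ consists of $m+1$ generated words and $m$ single symbols. Concatenate these along a balanced binary tree. □

The second fact says that a tree can foresee the end of a repetition only near a few lengths. Write $\operatorname{lcs}$ for the length of the longest common suffix, and $B[1]$ for the first symbol of $B$. The *run length* of $B$ at round $t$ is
$$\rho_B(t)=\operatorname{lcs}(y_1^{t-1},B^\infty),$$
and its *height* is $\lfloor\rho_B(t)/|B|\rfloor$. Round $t$ is a *break* of $B$ if $y_t\ne B[1]$.

**Lemma 4.** *Let $n_i=\lfloor\operatorname{lcs}(s_i,B^\infty)/|B|\rfloor$ for $0\le i\le k$. If $f$ predicts correctly at a break of $B$ of height $n$, then $n_i\le n\le n_i+m+1$ for some $i$.*

*Proof.* Let the break be at round $t$. Let $n_i$ be the largest of the numbers $n_0=0,n_1,\dots,n_k$ that is at most $n$. For $n_i<n'\le n$, the round $t'=t-(n-n')|B|$ has height $n'$, which differs from every $n_j$.

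A rule $s_j$ that is not a suffix of $B^\infty$ cannot match at $t'$, since a match would give $n_j=n'$. A rule that is a suffix of $B^\infty$ matches exactly when $n_j<n'$, that is, when $n_j\le n_i$. So $f$ makes the same prediction $y_t\ne B[1]$ at all these rounds. For $n'<n$ the true symbol is $B[1]$. Hence $n-n_i-1\le m$. □

The third fact will handle several rules that depend on the same comparison. This is where (1) enters the upper bound.

**Lemma 5.** *Let $1<c\le3/2$, $a=a(c)$, $j\ge1$ and $w\in[0,1]$. Two advisers give opposite binary predictions for at most $j$ rounds. There is a strategy whose expected number of mistakes, whenever the advisers have made $u$ and $v$ errors, is at most*
$$\Gamma(u,v)=\begin{cases}c-1-ja\ln\big(we^{-cu/(ja)}+(1-w)e^{-cv/(ja)}\big)&\text{if }c<3/2,\\ c-1+c\min\{u,v\}&\text{if }c=3/2.\end{cases}$$

*Proof.* Put $r=u+v$ and $S=v-u$. Then $\Gamma=c-1+cr/2-jF(S/j)$, where
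$$F(x)=a\ln\big(we^{cx/(2a)}+(1-w)e^{-cx/(2a)}\big)$$
if $c<3/2$, and $F(x)=3|x|/4$ if $c=3/2$. In both cases $F$ is convex, $F(0)=0$, and $F(1)+F(-1)\le3(c-1)$. For $c<3/2$ the last inequality follows from the arithmetic-geometric mean inequality and (1).

With $\mu=(F(1)-F(-1))/2$, convexity gives $F(x)\le\mu x+\frac32(c-1)|x|$ on $[-1,1]$. Every integer $S$ satisfies $\frac32|S|\le1+S^2/2$. Hence
$$\Gamma(u,v)\ge\frac r2+R(u,v),\qquad R(u,v)=\frac{c-1}2(r-S^2)-\mu S.$$
Note that $R(u,v)$ is the average of $R(u+1,v)$ and $R(u,v+1)$.

Define $G=\Gamma$ when $r=j$, and for $r<j$ define
$$G(u,v)=\min\Big\{\Gamma(u,v),\ \frac{G(u+1,v)+G(u,v+1)-1}2\Big\}.$$
Backward induction gives $G\ge r/2+R$, so $G(0,0)\ge0$. Since $\Gamma$ is nondecreasing in each argument, backward induction shows that $G$ is too. Thus the two possible increments of $G$ are nonnegative, and their sum is at least 1.

Follow the first adviser with probability $\min\{1,G(u+1,v)-G(u,v)\}$. Whichever adviser errs, the probability of a mistake is at most the increment of $G$. The total is at most $G(u,v)\le\Gamma(u,v)$. □

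### 3.3. Learning with an Oracle

Fix $1<c\le3/2$ and $a=a(c)$. We first describe a learner that may ask yes/no questions about $f$ and $y$. It will need few positive answers, which lets us remove the oracle afterwards.

The learner begins by finding $k$ and $m$, trying each value in turn, and by asking for the $k+1$ labels. It then works in *phases*, and changes its description of the rules only between phases.

**Rays.** A word is *primitive* if it is nonempty and is not a power of a shorter word. A *ray* is a left-infinite word $B^\infty V$, where the *base* $B$ is primitive and the *tail* $V$ is empty or has $V[1]\ne B[1]$. Any eventually periodic left-infinite word can be put in this form by rotating $B$ and shortening $V$. The form is unique, because $V$ is the shortest suffix whose deletion leaves a periodic word. The *reach* of a history $h$ along this ray is $\operatorname{lcs}(h,B^\infty V)-|V|$.

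**Rules.** A rule is *unseen*, *pending* or *known*. Initially $s_0$ is known and the others are unseen. For a pending rule the learner holds an earlier history $W_i$ that ends with $s_i$, and an integer interval $J_i$ that contains $|s_i|$. The *zone* of the rule is the substring of $W_i$ whose positions, counted from the right, lie in $J_i$.

The learner *assigns a ray* to the rule as follows. While the zone is a concatenation of two words of smaller rank, it asks which of them contains the first symbol of $s_i$, and shrinks $J_i$ accordingly. If one symbol remains, the rule becomes known and needs no ray. Otherwise the zone, of rank $r$ say, is a substring of $B^\infty$ for a primitive $B$ of rank less than $r$. Continue the zone periodically to the left, keeping the part of $W_i$ on its right. This gives a ray $B_i^\infty V_i$ that ends with $s_i$, where $B_i$ is a rotation of $B$.

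The learner repeats this procedure only when $|J_i|$ has dropped to at most $|B_i|$. The zone is then a concatenation of two substrings of $B$, so the procedure ends with a zone of rank less than $r$. By Lemma 3, each rule receives at most $d$ rays, using at most $d$ questions in all.

Let $\theta_i=|s_i|-|V_i|$ and $I_i=J_i-|V_i|=(p,q]$, where $p\ge0$. The rule matches exactly when the reach along its ray is at least $\theta_i$. We say that $\rho$ is *inside* $(p,q]$ if $p<\rho<q$. The learner can tell whether the rule matches unless the reach is inside $I_i$. In that case we call the rule *undecided*.

**Pivots.** Let $\Omega$ contain every ray $B^\infty V$ assigned so far, together with the corresponding $B^\infty$. For each base $B$ in $\Omega$ the learner keeps the following integers, called *pivots*.

- **(P1)** The number $|B|$, and the two endpoints of $I_i$ at each assignment of a ray with base $B$.
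- **(P2)** For each past break of $B$, of height $n$, all multiples $n'|B|$ with $|n'-n|\le m+2$.
- **(P3)** For distinct rays $\omega=B^\infty V$ and $\omega'$ in $\Omega$, the numbers $\operatorname{lcs}(\omega,\omega')-|V|-i|B|$ for $i=0,1,2$.
- **(P4)** The run lengths of all past events with base $B$. Events are defined below.

A *gap* is an interval $(p,q]$ between consecutive pivots with $p\ge0$. It is *wide* if $q-p>|B|$. By (P1), a wide gap has $p\ge|B|$.

Between phases the learner *refines* its description by repeating the following pass until the last step has nothing to do.

1. Update the pivots.
2. Shrink each pending $I_i$, and with it $J_i$, to the gap containing $\theta_i$. To do so, ask whether $\theta_i\le x$ for the pivots $x$ in increasing order, stopping at the first yes.
3. Repeat the assignment procedure for each pending rule whose gap is not wide.

Pivots stay fixed during a phase, and every pending $I_i$ is then a wide gap. A *cluster* $(B,I)$ is the nonempty set of all pending rules with base $B$ and gap $I$. An *event* of the cluster is a break of $B$, in the current phase, whose run length is inside $I$.

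**Lemma 6.** *During a phase:*

*(a) At each round, at most one ray of $\Omega$ has its reach inside a wide gap of its base.*

*(b) If a rule $s_i$ with nonempty tail is undecided at round $t$, then $t-|V_i|$ is the latest event of its cluster before $t$. The run length of this event equals the reach along the rule's ray at round $t$.*

*Proof.* (a) Suppose two distinct rays $\omega=B^\infty V$ and $\omega'=B'^\infty V'$ have this property at the history $h$, with $|B|\ge|B'|$. Put $D=\operatorname{lcs}(\omega,\omega')$, $\ell=\operatorname{lcs}(h,\omega)$ and $\ell'=\operatorname{lcs}(h,\omega')$. By (P3), neither $\ell$ nor $\ell'$ equals $D$. If one exceeded $D$, the other would equal $D$. So $\ell=\ell'<D$.

Both reaches are positive. Hence, beyond position $\ell$ from the right, the rays have periods $|B|$ and $|B'|$. Two sequences with these periods that agree in $|B|+|B'|$ consecutive positions are identical (Fine & Wilf, 1965). Therefore $D-\ell<2|B|$. The reach $\ell-|V|$ then lies between two pivots from (P3) at distance $|B|$, so it is not inside a wide gap.

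(b) Let $B=B_i$, let $\rho$ be the reach, and put $\tau=t-|V_i|$. The history ends with $V_i$, so $\tau$ is a break of $B$ with run length $\rho$. By (P2), no break before the phase has its run length inside a wide gap. So $\tau$ is an event of the cluster.

Now let $\tau'$ be a break of $B$ with $\tau<\tau'<t$. Since $\rho>|B|$, we have $y_{\tau-|B|}=B[1]\ne y_\tau$. Thus $y_{\tau-|B|}^{\tau'-1}$ is not a suffix of $B^\infty$, and so this word determines $\rho_B(\tau')$. But $y_{\tau-|B|}^{t-1}=BV_i$ is a suffix of $W_i$, and therefore occurred before the phase. A break with the same run length as $\tau'$ occurred there. By (P2), $\tau'$ is not an event. □

Algorithm 1 describes one round. If it reaches step 2, every undecided rule has a nonempty tail. By Lemma 6 these rules lie in a single cluster and all refer to its latest event, so the algorithm is well defined.

---

**Algorithm 1** Round $t$ of the learner with an oracle

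1. If $\rho_B(t)$ is inside $I$ for a cluster $(B,I)$, the round is *open*. Predict $B[1]$. A mistake here is an event of that cluster.
2. Otherwise form two predictions, each the label of the matching known or pending rule of largest index. The first adviser assumes that all undecided rules match. The second assumes that none do.
   - If the advisers agree, the round is *plain*. Follow them.
   - If they disagree, the round is *contested*. Use Lemma 5 as described below.
3. After an event, a contested round, or a mistake in a plain round, ask whether the round is *exceptional*. This means one of the following.
   - **(E1)** It is not an event, and the longest matching rule of $f$ is unseen.
   - **(E2)** It is an event, and $f$ predicted correctly.
   - **(E3)** It is an event with run length $\rho$, and $\theta_i\le\rho<\theta_{i'}$ for two rules of the cluster.
4. If the round is exceptional, end the phase. In case (E1), find the index $i$ of the rule by trying each value, set $W_i=y_1^{t-1}$ and $J_i=(0,t-1]$, and assign a ray. In every case, refine.

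---

An event at round $\tau$, in a cluster of $j$ rules, leads to at most $j$ contested rounds, since each has the form $\tau+|V_i|$. On these rounds the learner runs a fresh copy of the strategy of Lemma 5.

It remains to specify $w$ when $c<3/2$. For each $\theta\in I$, consider the predictor that follows the first adviser after events of run length at least $\theta$, and the second adviser after the others. Let $\operatorname{err}(\theta)$ count its errors so far in the contested rounds of this cluster and phase. At an event of run length $\rho$, set
$$w=\frac{\sum_{\theta\in I,\ \theta\le\rho}e^{-c\operatorname{err}(\theta)/(ja)}}{\sum_{\theta\in I}e^{-c\operatorname{err}(\theta)/(ja)}}.\tag{3}$$

### 3.4. Mistake Bound

Put $K=k+2$, and recall $d$ from Lemma 3.

**Lemma 7.** *There are $O(K^2d)$ exceptional rounds. The learner asks $(K+m)^{O(1)}$ questions, of which $O(K^3d)$ are answered yes.*

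*Proof.* Case (E1) occurs at most $k$ times. At most $kd$ rays are assigned, so there are at most $kd$ bases.

In case (E2), the height lies in one of the $k+1$ intervals of Lemma 4. Afterwards, (P2) keeps every run length with height in that interval from being inside a wide gap. So (E2) occurs at most $k+1$ times per base.

For (E3), group the assignments made so far by their base and by the gap that contains their value $\theta_i$. Groups never merge, and by (P4) each occurrence of (E3) splits a group. So (E3) occurs at most $kd$ times. This proves the first claim.

Every pass of a refinement, except the last, discards the ray of some rule. Hence there are $O(K^2d)$ passes in all, each with at most $k$ positive answers in its second step. All other questions contribute $O(K^2d)$ positive answers.

Each nonexceptional event is an error of $f$, and so is each nonexceptional mistake in a plain round. Each event leads to at most $k$ contested rounds. So step 3 of Algorithm 1 asks $(K+m)^{O(1)}$ questions. By Lemma 4, the breaks of a base have at most $m+(k+1)(m+2)$ distinct heights. The number of pivots is therefore $(K+m)^{O(1)}$ as well, and the bound on all questions follows. □

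**Lemma 8.** *Algorithm 1 satisfies $M\le cm+ka\ln T+O(K^2d)$.*

*Proof.* Exceptional rounds cost at most 1 each, and we leave them out of the rest of the count. After a nonexceptional event, the values $\theta_i$ of the cluster all lie on one side of its run length. The corresponding adviser therefore agrees with $f$ in all the contested rounds of that event. Every mistake in an open or plain round is an error of $f$.

Consider a cluster $(B,I)$ of $j$ rules in one phase. Suppose it has $n$ events, and that $f$ makes $m'$ errors in its contested rounds. Let $I'$ consist of the $\theta\in I$ that lie on the same side as the values $\theta_i$ at every one of these events. We claim that the contested rounds cost at most
$$(c-1)n+cm'+ja\ln\frac{|I|}{|I'|}.\tag{4}$$

For $c=3/2$ this is immediate from Lemma 5. For $c<3/2$, use the potential
$$\Phi=-ja\ln\Big(\frac1{|I|}\sum_{\theta\in I}e^{-c\operatorname{err}(\theta)/(ja)}\Big),$$
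which starts at 0. By Lemma 6(b), the contested rounds of one event end before the next event of the cluster. By (3), they raise $\Phi$ by exactly $\Gamma(u,v)-(c-1)$. So Lemma 5 bounds the total cost by $(c-1)n$ plus the final value of $\Phi$. Every $\theta\in I'$ ends with $\operatorname{err}(\theta)=m'$, and (4) follows.

Now sum over clusters and phases. An error of $f$ in a contested round is charged $c$. Any other error is charged at most 1 for its own round, and a further $c-1$ if it is an event. By Lemma 6(a), it is an event of at most one cluster. These charges total at most $cm$.

Divide the last term of (4) equally among the $j$ rules. Each has $|J_i|=|I|$ during the phase. By (P4), each has $|J_i|\le|I'|$ in the next phase, if there is one. Since $|J_i|$ starts below $T$ and never grows, the shares of one rule telescope to at most $a\ln T$. □

We can now remove the oracle. Call a pair $(c,b)$ *admissible* if $c>1$ and $b>a(c)$, or if $c>3/2$ and $b=0$.

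**Theorem 3.** *For every admissible $(c,b)$ there is a learner, independent of $k$ and $T$, such that for every binary sequence and every $k$-rule tree,*
$$M\le cm+bk\ln T+O(K^4\ln^2K),\qquad K=k+2.$$
*The implied constant depends only on $c$ and $b$. Consequently, for all $k\ge1$ and $c>1$,*
$$\lim_{T\to\infty}\frac{A_k(c,T)}{\ln T}=k\,a(c),$$
*and $A_k(c,T)$ is bounded in $T$ when $c>3/2$.*

*Proof.* By the continuity of $a(\cdot)$, we can choose $c_0\in(1,3/2]$ and $\eta>0$ with $(1+\eta)c_0<c$ and $(1+\eta)a(c_0)\le b$.

Each finite set $S$ of positive integers defines a learner that needs no oracle. It runs the learner of Section 3.3 with parameter $c_0$, and answers the $i$th question yes exactly when $i\in S$. If these answers make the procedure undefined or nonterminating, it predicts $1/2$ from then on. Give this learner the weight $\frac12\prod_{i\in S}(i+1)^{-2}$. The weights sum to at most $\frac12e^{\pi^2/6-1}<1$.

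By Lemma 7, the set of truthful answers has a weight $w$ with
$$\ln(1/w)=O(K^3d\ln(K+m))=O(K^4\ln^2(K+m)).$$
Lemmas 1 and 8 then give
$$M\le(1+\eta)c_0m+bk\ln T+O(K^4\ln^2(K+m)).$$
The last term is at most $(c-(1+\eta)c_0)m+O(K^4\ln^2K)$, which proves the mistake bound. The matching lower bound on the limit is Theorem 2 for $c<3/2$. For $c\ge3/2$ it suffices that $A_k\ge0$. □

## 4. Comparison with Winnow

We return to weighted trees. The next theorem identifies
$$\frac{cL+a(c)\ln T}{2\delta}$$
as the best form of Theorem 1 for randomized learners and large $T$, up to a factor $1-4\delta$ in the second term. In particular, a bound that is uniform in $\epsilon$ can omit $\ln T$ if the coefficient of $L/\delta$ exceeds $3/4$, and cannot if it is below $3/4$.

**Theorem 4.** *Let $0<\delta<1/4$.*

*(a) For each admissible $(c,b)$ there is a learner, independent of $\delta$, $\epsilon$ and $T$, that satisfies, against every weighted tree,*
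$$M\le\frac{cL+b\ln T}{2\delta}+O\big(\delta^{-4}\ln^2(1/\delta)\big).$$

*(b) Let $1<c<3/2$ and $0\le b<a(c)$. If $T$ is large enough and $\epsilon\le1/T$, then for every learner there are a sequence of length $T$ and a weighted tree with*
$$M\ge\frac{cL+(1-4\delta)\,b\ln T}{2\delta}.$$

*Proof.* (a) Choose $\gamma>0$ so that $(c',b')=(1-\gamma)(c,b)$ is admissible, and use the learner of Theorem 3 for this pair.

Draw $\tau$ uniformly from $(-\delta,\delta)$, and let $f_\tau(h)=\mathbf 1[g(h)>\tau]$. This is a rule tree. Its nonempty rules are the strings $s$ whose label changes when the first symbol is deleted, which happens with probability at most $|\beta_s|/(2\delta)$. At each round, $f_\tau$ errs with probability at most the hinge loss of that round divided by $2\delta$. So its numbers of rules and errors satisfy $\mathbb Ek_\tau\le1/(2\delta)$ and $\mathbb Em_\tau\le L/(2\delta)$.

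By Markov's inequality, $k_\tau\le1/(2\gamma\delta)$ with probability at least $1-\gamma$. Some $\tau$ in this event satisfies
$$c'm_\tau+b'k_\tau\ln T\le\frac{c'L+b'\ln T}{2\delta(1-\gamma)}=\frac{cL+b\ln T}{2\delta}.$$
Apply Theorem 3 to this $f_\tau$.

(b) Let $k=\lceil1/(2\delta)\rceil-2$. Then $k\ge1$, $k\ge(1-4\delta)/(2\delta)$ and $(2k+2)\delta<1$. Take the tree $f$ from the proof of Theorem 2, with a slightly larger $b$.

Give the strings 0 and 1 the contribution $-\delta$, and give the $k$ nested rules the alternating contributions $\pm2\delta$. Then $g=\delta(2f-1)$ on all nonempty histories, so $L\le2\delta m+\delta$. For large $T$, the total weight needed is at most $(2k+2)\delta(1-\epsilon)^{-O(T/\ln T)}\le1$. The increase in $b$ absorbs the extra $\delta$ in $L$. □

Table 1 shows how much the adversary loses by having to write its own contexts. For $N$ arbitrary experts, the optimal coefficient of $\ln N$ is the solution $a_0(c)$ of (1) with $\frac12(c-1)$ on the right (Vovk, 1998). It is positive for every $c>1$, while $a(c)$ vanishes from $3/2$ on. As $c\to1$, we have $a(c)\sim1/(12(c-1))$, a third of $a_0(c)$.

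*Table 1. Coefficient of the logarithmic term.*

| $c$ | 1.05 | 1.1 | 1.25 | 1.4 | 1.5 | 4 |
|---|---|---|---|---|---|---|
| Suffix rules, $a(c)$ | 1.81 | 0.96 | 0.38 | 0.14 | 0 | 0 |
| Arbitrary experts, $a_0(c)$ | 5.50 | 3.01 | 1.52 | 1.16 | 1.04 | 0.73 |

Winnow is deterministic. Rounding $\hat y_t$ at most doubles $M$, so Theorem 4(a) gives a deterministic learner with
$$M\le\frac{cL+b\ln T}{\delta}+O\big(\delta^{-4}\ln^2(1/\delta)\big)$$
for every admissible pair. Thus any coefficient of $L/\delta$ above 1 is attainable with a logarithmic term, and any coefficient above $3/2$ is attainable without one. The following example shows that deterministic learners also need the logarithm over a range of coefficients above 1.

**Theorem 5.** *Let $1\le c<11/10$ and $0<\delta\le1/40$. If $T$ is large enough and $\epsilon\le1/T$, then for every deterministic learner there are a sequence of length $T$ and a weighted tree with*
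$$M\ge\frac{cL}{\delta}+\Omega\Big(\frac{(11/10-c)\ln T}{\delta}\Big).$$

*Proof.* We replace the fair bit of Theorem 2 by a short game. Let $\mathcal V$ contain the nine strings $\lambda$ and $\sigma0^i$, for $\sigma\in\{0,1\}$ and $0\le i\le3$. Define two real-valued advisers $\alpha^0,\alpha^1$ on $\mathcal V$ by $\alpha^\sigma(\lambda)=2\sigma-1$ and the following table.

| $v$ | $\sigma$ | $\sigma0$ | $\sigma00$ | $\sigma000$ |
|---|---|---|---|---|
| $\alpha^{\sigma}(v)$ | $3/11$ | $7/11$ | $-1$ | $1$ |
| $\alpha^{1-\sigma}(v)$ | $-1$ | $-1$ | $5/11$ | $-1$ |

The adversary contradicts the learner until the word written in the game leaves $\mathcal V$. The outcome is $\sigma1$, $\sigma01$, $\sigma001$, $\sigma0001$ or $\sigma0000$. For the better adviser, the sum of $(2y_t-1)\alpha$ over the game is $14/11$, $15/11$, $16/11$, $23/11$ or $17/11$, respectively. So in a game of $r$ rounds it is at least $1+(r+1)/11$.

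Let $k$ be the largest integer with $(18k+20)\delta<1$. Then $k\ge1$ and $k\ge1/(56\delta)$. Put $n=\lfloor\frac12\log_2T\rfloor$. The tree has thresholds $\theta_i\in(i2^n,(i+1)2^n]$ for $1\le i\le k$, which the adversary determines as it goes.

Suppose a history ends with $0^\ell1v$, where $v\in\mathcal V$ and $\ell\ge5$ is maximal. There is at most one such $v$. Set $g=\delta\alpha^\sigma(v)$, where $\sigma$ is the parity of the number of $i$ with $2\theta_i\le\ell$. On all other nonempty histories set $g=-\delta$. This score uses the contribution $-\delta$ on the strings 0 and 1, and contributions of size at most $2\delta$ on the $9(k+1)$ strings $0^51v$ and $0^{2\theta_i}1v$. These have length $O(k\sqrt T)$, so $g$ is a weighted tree for large $T$.

For each $i$ the adversary performs $n$ steps of binary search for $\theta_i$. At a step with midpoint $x$, it extends the current run of zeros to length $2x$. It then writes 1 if the learner predicts 0, and writes 01 otherwise. Next it plays the game. Finally it keeps the half of the search interval for which $g$ follows the better adviser. After all $kn$ steps it pads the sequence with zeros to length $T$.

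A step whose game has $r$ rounds costs the learner at least $r+1\ge3$ mistakes. Its hinge loss, divided by $\delta$, is at most
$$2+r-\Big(1+\frac{r+1}{11}\Big)=\frac{10}{11}(r+1).$$
The first round of the sequence adds $\delta$ to $L$. Hence $M-cL/\delta\ge3kn(1-10c/11)-c$. □

## 5. Related Work

The closest work is (Karampatziakis & Kozen, 2009), whose remark on the $\ln T$ term is the source of our question. It builds on the perceptron of Dekel et al. (2004), whose bound does not involve $T$ but charges exponentially for depth. Mixtures over prunings (Willems et al., 1995; Helmbold & Schapire, 1997) charge for every node on the path to a rule. Neither approach gives bounds that are uniform in the lengths of the rules.

Cesa-Bianchi et al. (2009) determine, up to constant factors, the number of mistakes needed to label a tree when an adversary chooses the nodes. Our $k$ is the cut size in that problem. Vovk (1998) characterizes the attainable pairs of coefficients for arbitrary experts. Filmus et al. (2023) prove that a class of Littlestone dimension $D$ has optimal randomized mistake bound $m+\Theta(\sqrt{mD}+D)$. In all three settings the adversary chooses instances at no cost. For sequences without side information, Kosoy (2026) gives an efficient predictor with $O(z\log T)$ mistakes, where $z$ is the number of Lempel–Ziv phrases. We know of no earlier determination of the critical ratio, or of the constant in front of $\ln T$, for suffix trees.

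Several of our tools are classical. Lemma 2 is the median search of Horstein (1963), which was analyzed by Burnashev and Zigangirov (1974). The backward induction in Lemma 5 follows Cover (1965) and Cesa-Bianchi et al. (1997). Replacing an oracle by experts that guess a few special rounds is in the spirit of Ben-David et al. (2009). The random threshold in Theorem 4 is the usual rounding of a fractional cut.

## 6. Conclusions

For randomized prediction of binary sequences against a fixed number $k$ of suffix rules of unrestricted lengths, the length of the sequence costs $(a(c)+o(1))k\ln T$ mistakes at ratio $c>1$. The cost is bounded once $c>3/2$. So the logarithm in Winnow's bound can be removed, by another learner, at Winnow's own coefficient of the loss. At sufficiently small coefficients, no bound that is uniform in the decay can avoid it.

Several questions remain open. At $c=3/2$ we have shown only that the cost is $o(\ln T)$. For deterministic learners and small margins, we place the critical coefficient of $L/\delta$ between $11/10$ and $3/2$ without determining it. Our lower bounds for the hinge loss assume $\epsilon\le1/T$ and do not address a fixed decay. Finally, our learner serves to show that the lower bound is tight. It has no guarantee on time or memory, and its additive term is larger than Winnow's $64/\delta^3$.

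## References

Ben-David, S., Pál, D., & Shalev-Shwartz, S. (2009). Agnostic online learning. *Conference on Learning Theory*.

Burnashev, M. V., & Zigangirov, K. Sh. (1974). An interval estimation problem for controlled observations. *Problems of Information Transmission*, *10*, 223–231.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D., Schapire, R., & Warmuth, M. (1997). How to use expert advice. *Journal of the ACM*, *44*, 427–485.

Cesa-Bianchi, N., Gentile, C., & Vitale, F. (2009). Fast and optimal prediction on a labeled tree. *Conference on Learning Theory*.

Cover, T. (1965). Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 263–272.

Dekel, O., Shalev-Shwartz, S., & Singer, Y. (2004). The power of selective memory: Self-bounded learning of prediction suffix trees. *Neural Information Processing Systems*, *17*, 345–352.

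Filmus, Y., Hanneke, S., Mehalel, I., & Moran, S. (2023). Optimal prediction using expert advice and randomized Littlestone dimension. *Conference on Learning Theory*. arXiv:2302.13849.

Fine, N., & Wilf, H. (1965). Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, *16*, 109–114.

Freund, Y., & Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, *55*, 119–139.

Helmbold, D., & Schapire, R. (1997). Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, *27*, 51–68.

Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, *9*, 136–143.

Karampatziakis, N., & Kozen, D. (2009). Learning prediction suffix trees with Winnow. *International Conference on Machine Learning*.

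Kosoy, V. (2026). Stringological sequence prediction I: Efficient algorithms for predicting highly repetitive sequences. arXiv:2603.26852.

Littlestone, N., & Warmuth, M. (1994). The weighted majority algorithm. *Information and Computation*, *108*, 212–261.

Vovk, V. (1998). A game of prediction with expert advice. *Journal of Computer and System Sciences*, *56*, 153–173.

Willems, F., Shtarkov, Y., & Tjalkens, T. (1995). The context-tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, *41*, 653–664.
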